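# The Exact Order in Input Dimension of Perceptron Networks Approximating Functions of Bounded Hardy–Krause Variation

Claude

*Autonomous unpublished manuscript*

***Abstract*—The size of one-hidden-layer networks that approximate the unit ball of Hardy–Krause variation in $\mathcal L^2([0,1]^d)$ is determined as a function of the dimension d. Explicit thresholds $1/2=\varepsilon_0>\varepsilon_1>\cdots$, tending to zero, are given such that, for each fixed accuracy strictly between $\varepsilon_k$ and $\varepsilon_{k-1}$, order $d^k$ units are necessary and sufficient. The upper bound holds for every bounded sigmoid and for the rectifier. The lower bound holds for arbitrary square-integrable ridge units, with no restriction on weights. For Heaviside units and all sufficiently small ε, the logarithm of the network size has order $\ln(1/\varepsilon)\ln(2+d/\ln(1/\varepsilon))$, uniformly in d. So the problem is quasi-polynomially but not polynomially tractable. For the maximum of d uniform inputs, the best networks of size $d^k\ll n\ll d^{k+1}$ leave asymptotically the fraction $2^{-k}$ of the variance unexplained. The lower bounds follow from an inequality showing that, in certain orthonormal tensor-product systems, a sum of n ridge functions satisfies the $\ell_1$-bound of a vector with n nonzero entries.**

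***Index Terms*—Hardy–Krause variation, lower bounds, model complexity, perceptron networks, ridge functions, tractability.**

## I. Introduction

How fast must a network grow with the number $d$ of its inputs if its accuracy is to stay fixed? Kainen, Kůrková, and Sanguineti [1] studied this question through bounds of the form

$$\xi(d)\,\kappa(n) \tag{1}$$

on the worst-case error of networks with $n$ units, and described target sets for which $\xi$ is a polynomial. Their estimates rest largely on the Maurey–Jones–Barron theorem [2]–[4] and are upper bounds. Lower bounds for classical smoothness classes, such as those of Maiorov [5], treat $d$ as fixed. Neither kind of result identifies the true growth in $d$.

This paper identifies that growth for functions of bounded Hardy–Krause variation on $[0,1]^d$. In the smooth case, these are the functions whose mixed derivatives of order at most one in each variable are integrable. The unit ball of the class contains all distribution functions on the cube [6], and the class is used in nonparametric regression [7]. It is a natural candidate for tractable approximation. It is defined by $\mathcal L^1$-conditions on derivatives of order up to $d$, much like the Sobolev balls treated in [1]. Its integration problem is polynomially tractable [8]. Networks with two hidden layers approximate it within $\varepsilon$ using $O(d/\varepsilon^2)$ units.

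With one hidden layer, the error in $\mathcal L^2$ follows a staircase. When $d^k\ll n\ll d^{k+1}$, it converges as $d\to\infty$ to

$$\varepsilon_k:=\max_{\lambda>0}\Big(e^{-2\lambda}\sum_{j>k}\frac{\lambda^j}{j!}\Big)^{1/2}. \tag{2}$$

Here $a_d\ll b_d$ means $a_d/b_d\to0$. For example, accuracy $0.1$ requires order $d^4$ units, and that many suffice. The limit is the same for Heaviside units, other bounded sigmoids, and rectifiers. It does not improve when every unit may have its own activation function and arbitrarily large weights. We also treat $d$ and $\varepsilon$ jointly. It follows that the best function $\kappa$ compatible with a polynomial $\xi$ in (1) is $\exp(-\Theta(\sqrt{\ln n}))$, which decreases more slowly than every power of $1/n$.

The closest earlier result known to us concerns the maximum of $d$ uniform inputs. Safran, Reichman, and Valiant [9] showed that one-hidden-layer networks of width $d^k$ with exponentially bounded weights have mean squared error at least $d^{-O(k)}$ for this function. We show that the least mean squared error is $(2^{-k}+o(1))d^{-2}$ when $d^k\ll n\ll d^{k+1}$, with no bound on weights.

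Exponential lower bounds are known for specially constructed oscillating targets; see [10]–[12] and, for rectifier networks with unrestricted weights under product distributions, [13]. Kumar [14] compared decision trees with shallow networks in terms of a Radon-domain norm. A staircase at powers of $d$ was found by Ghorbani *et al.* [15] for linearized networks, whose inner weights are random. In our setting all parameters are adjustable.

The lower bounds use a classical fact: the partial derivatives of a given order of a ridge function are proportional to one another. This fact underlies the characterization of ridge sums in [16] and, in algebraic form, the partial-derivative method [17]. We combine it with test functions whose mixed derivatives are exactly orthogonal, which allows the constants (2) to be recovered without loss. The upper bounds approximate corners of the cube by half-spaces that cut off only small simplices.

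Section II introduces the target sets and dictionaries. Section III proves the inequality behind the lower bounds, and Section IV constructs approximating networks. Section V combines them at fixed accuracy. Section VI treats dimension and accuracy jointly, and Section VII contains remarks.

## II. Target Sets and Dictionaries

Throughout, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $\mathcal L^2$ with Lebesgue measure on $[0,1]^d$ or $[0,1]$. For a dictionary $G$, let $\mathrm{span}_nG$ be the set of linear combinations of $n$ of its elements, with arbitrary real coefficients. For a target set $\mathcal T$, put

$$\delta(\mathcal T,\mathrm{span}_nG):=\sup_{f\in\mathcal T}\mathrm{dist}(f,\mathrm{span}_nG).$$

The *model complexity* $n(\varepsilon;\mathcal T,G)$ is the least positive $n$ for which this deviation is at most $\varepsilon$.

Let $H_d$ be the set of indicators of closed half-spaces, restricted to the cube. It contains the constant function $1$. Let $R_d$ be the set of all *ridge functions* $x\mapsto\sigma(w\cdot x)$ in $\mathcal L^2([0,1]^d)$, where $w\in\mathbb R^d$ and the Borel function $\sigma$ are arbitrary.

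*Definition 1:* A dictionary $G_d$ is *admissible* if $G_d\subseteq R_d$ and $H_d$ lies in the closure of $\mathrm{span}_2G_d$.

Both $H_d$ and $R_d$ are admissible. So are the perceptrons $\sigma(w\cdot x+b)$ with any fixed bounded sigmoid $\sigma$, or with the rectifier $\sigma(t)=\max(t,0)$. For admissible $G_d$ and $n\ge2$,

$$\mathrm{dist}(f,\mathrm{span}_nR_d)\le\mathrm{dist}(f,\mathrm{span}_nG_d)\le\mathrm{dist}(f,\mathrm{span}_{\lfloor n/2\rfloor}H_d). \tag{3}$$

It therefore suffices to prove lower bounds for $R_d$ and upper bounds for $H_d$.

*Definition 2:* Let $A_d$ be the set of functions $x\mapsto\mu([0,x_1]\times\cdots\times[0,x_d])$, where $\mu$ is a signed Borel measure on $[0,1]^d$ of total variation at most $1$. Let $B_d$ be the closed symmetric convex hull of the indicators of all axis-parallel boxes in $[0,1]^d$.

By [6], $A_d$ consists of the right-continuous functions for which $|f(0)|$ plus the Hardy–Krause variation anchored at $0$ is at most $1$. Each such function is an integral of box indicators with respect to $\mu$, so $A_d\subseteq B_d$. The set $B_d$ also contains every sum of regression trees whose leaf values have absolute sum at most $1$. The indicator $\chi_p$ of $[p,1]^d$ belongs to $A_d$.

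We use the Maurey–Jones–Barron theorem [2]–[4] in the following form. If $\|g\|\le s$ for all $g\in G$ and $f\in\mathrm{cl\,conv}(G\cup-G)$, then $f$ has distance at most $sN^{-1/2}$ from the set of averages of $N$ elements of $G\cup-G$.

Let $Q_j$ be the orthogonal projection onto the closed span of the products $\prod_{i\in S}\psi_i(x_i)$ with $|S|=j$ and $\int\psi_i=0$. The projections $Q_0,\dots,Q_d$ are mutually orthogonal and sum to the identity; this is Hoeffding's decomposition [18]. The sums $Q_{\le k}$ and $Q_{>k}$ have the obvious meaning.

Write the indicator of the box $\prod_i[\alpha_i,1-\beta_i]$ as $\chi=\prod_i(1-z_i)$, where $z_i$ indicates that $x_i$ lies outside the $i$th side. Put $t_i:=\alpha_i+\beta_i=\int z_i$. Then $\|\chi\|^2\le\exp(-\sum_it_i)$ and

$$Q_j\chi=\sum_{|S|=j}\ \prod_{i\in S}(t_i-z_i)\prod_{i\notin S}(1-t_i). \tag{4}$$

The summands in (4) are orthogonal, with squared norms

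$$\prod_{i\in S}t_i(1-t_i)\prod_{i\notin S}(1-t_i)^2. \tag{5}$$

The maximum in (2) is attained at a positive $\lambda$, so the thresholds decrease strictly. Moreover,

$$\frac{2^{-k-1}}{e\sqrt{k+1}}\le\varepsilon_k^2\le2^{-k-1}. \tag{6}$$

For the left inequality, keep the term $j=k+1$, take $\lambda=(k+1)/2$, and use $j!\le e\sqrt j\,(j/e)^j$. For the right one, use $\lambda^j\le2^{-k-1}(2\lambda)^j$ for $j>k$.

## III. A Sparsity Inequality for Sums of Ridge Functions

A vector with $n$ nonzero entries has $\ell_1$-norm at most $\sqrt n$ times its $\ell_2$-norm. The next theorem gives systems in which sums of $n$ ridge functions obey the same bound.

*Theorem 1:* Let $u,a$ be nonzero Lipschitz functions on $[0,1]$ that vanish at both endpoints. Suppose that $u=1$ on the support of $a$, that $\int a=0$, and that

$$\|a\|\,\|u'\|\le\|a'\|\,\|u\|. \tag{7}$$

Let $1\le j\le d$. For $S\subseteq\{1,\dots,d\}$ with $|S|=j$, put

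$$\phi_S(x):=\prod_{i\in S}a'(x_i)\prod_{i\notin S}u(x_i).$$

These functions are orthogonal and have the common norm $\nu=\|a'\|^j\|u\|^{d-j}$. For every $g\in\mathrm{span}_nR_d$,

$$\sum_{|S|=j}|\langle g,\phi_S\rangle|\le\sqrt n\,\nu\,\|g\|. \tag{8}$$

*Proof:* The four functions $u,u',a,a'$ are pairwise orthogonal. Indeed, $\langle u,u'\rangle=\langle a,a'\rangle=0$ by the boundary conditions. Next, $\langle a,u\rangle=\int a=0$ and $\langle a',u\rangle=\int a'=0$. Finally, $u'$ vanishes almost everywhere on the support of $a$.

For sets $S,T$ of size $j$, define

$$U_S(x):=\prod_{i\in S}a(x_i)\prod_{i\notin S}u(x_i),\qquad\phi_{S,T}:=\Big(\prod_{i\in T}\partial_i\Big)U_S.$$

The $i$th factor of $\phi_{S,T}$ is $a'$, $a$, $u'$, or $u$, according as $i$ lies in both sets, in $S$ only, in $T$ only, or in neither. So the functions $\phi_{S,T}$ are pairwise orthogonal, and $\phi_{S,S}=\phi_S$. Since $|S\setminus T|=|T\setminus S|$, (7) gives

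$$\|\phi_{S,T}\|=\nu\left(\frac{\|a\|\,\|u'\|}{\|a'\|\,\|u\|}\right)^{|S\setminus T|}\le\nu.$$

Let $\Gamma(g)$ be the square matrix with entries $\langle g,\phi_{S,T}\rangle$. By Bessel's inequality, its Frobenius norm is at most $\nu\|g\|$.

If $g(x)=\sigma(w\cdot x)$ with $\sigma$ a polynomial, integration by parts gives

$$\langle g,\phi_{S,T}\rangle=(-1)^j\,\big\langle\sigma^{(j)}(w\cdot x),U_S\big\rangle\prod_{i\in T}w_i .$$

Thus $\Gamma(g)$ has rank at most one. The distribution of $w\cdot x$ has compact support, so every element of $R_d$ is an $\mathcal L^2$-limit of polynomial ridge functions with the same direction. The rank bound passes to the limit. By linearity, $\Gamma(g)$ has rank at most $n$ for $g\in\mathrm{span}_nR_d$.

The absolute sum of the diagonal entries of a matrix is at most its trace norm. For rank at most $n$, the trace norm is at most $\sqrt n$ times the Frobenius norm. This proves (8). ■

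The right side of (8) involves only the norm of the whole network, so cancellations among large units cause no difficulty. For $\Phi:=\sum_{|S|=j}\phi_S$ we obtain

$$\frac{|\langle g,\Phi\rangle|}{\|\Phi\|}\le\Big(n\Big/\binom dj\Big)^{1/2}\|g\|. \tag{9}$$

For suitable $u$ and $a$, the function $\Phi$ is almost parallel to $Q_j\chi_{\lambda/d}$. In the following, limits may be taken along any infinite set of dimensions.

*Proposition 1:* Fix $\lambda>0$ and $j\ge1$. Let $n_d\ll d^j$, and let $g_d\in\mathrm{span}_{n_d}R_d$ have bounded norms. Then

$$\lim_{d\to\infty}\langle g_d,Q_j\chi_{\lambda/d}\rangle=0.$$

*Proof:* Put $p=\lambda/d$ and fix $\eta\in(0,1/2]$. Choose a Lipschitz function $b$ with compact support in $[\eta,\infty)$ such that

$$b(1)=1,\qquad\int b=0,\qquad\|b'\|_{\mathcal L^2(\mathbb R_+)}\le1+\eta.$$

For example, let $b$ increase linearly from $0$ to $1$ on $[\eta,1]$ and decrease linearly to $0$ on $[1,1+Y]$. Follow this by an isosceles triangle of height $-1$ and equal area. Then $\int(b')^2\le(1-\eta)^{-1}+5/Y$, which is less than $(1+\eta)^2$ for large $Y$.

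Set

$$a(x):=b(x/p),\qquad u(x):=\min\Big\{1,\frac{x}{\eta p},\frac{1-x}{\eta p}\Big\}. \tag{10}$$

For large $d$, $u=1$ on the support of $a$. The ratio $\|u'\|^2/\|u\|^2$ is $O(d)$, whereas $\|a'\|^2/\|a\|^2$ is a positive constant times $d^2$. Hence Theorem 1 applies.

Let $\psi:=1_{[0,p)}-p$ and $\Psi:=\sum_{|S|=j}\prod_{i\in S}\psi(x_i)$. By (4), $Q_j\chi_p$ is a multiple of $\Psi$. We have

$$\langle\psi,a'\rangle=1,\qquad\|\psi\|\,\|a'\|\le1+\eta,\qquad\int u=1-\eta p,\qquad\|u\|\le1.$$

In $\langle\Psi,\Phi\rangle$, terms indexed by different sets vanish because $\int a'=0$. Therefore

$$\frac{\langle\Psi,\Phi\rangle}{\|\Psi\|\,\|\Phi\|}\ge(1+\eta)^{-j}(1-\eta p)^d\ge1-\eta(j+\lambda).$$

So the normalizations of $\Psi$ and $\Phi$ are at distance at most $\sqrt{2\eta(j+\lambda)}$. Since $\|Q_j\chi_p\|\le1$, (9) yields

$$|\langle g_d,Q_j\chi_p\rangle|\le\|g_d\|\left[\Big(n_d\Big/\binom dj\Big)^{1/2}+\sqrt{2\eta(j+\lambda)}\right].$$

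Let $d\to\infty$ and then $\eta\to0$. ■

## IV. Approximation of Boxes by Perceptron Networks

A product of a bounded number of the indicators $z_i$ is supported near corners of a low-dimensional cube. We show that its approximation requires a number of perceptrons independent of the size of these corners.

Let $\|\cdot\|_\omega$ be the norm of $\mathcal L^2(\mathbb R_+^m,\omega\,dy)$, where $\omega(y):=\prod_i(1+y_i)^2$.

*Lemma 1:* The indicators of the simplices $\{y\in\mathbb R_+^m: w\cdot y\le1\}$, $w\in(0,\infty)^m$, span a dense subspace of $\mathcal L^2(\mathbb R_+^m,\omega\,dy)$.

*Proof:* Suppose that $h$ is orthogonal to all these indicators. By the Cauchy–Schwarz inequality, $h\omega e^{-w\cdot y}$ is integrable for $w\in(0,\infty)^m$. Since

$$e^{-w\cdot y}=\int_0^\infty1_{\{w\cdot y\le s\}}\,e^{-s}ds,$$

Fubini's theorem shows that the Laplace transform of $h\omega$ vanishes on $(0,\infty)^m$. Hence $h=0$. ■

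The weight $\omega$ prevents the errors at different corners from accumulating as $d$ grows.

*Lemma 2:* For every positive integer $m$ and all $\Lambda,\eta>0$, there is an integer $N$, independent of $d$, with the following property. Consider a box with $\sum_it_i\le\Lambda$ and a function

$$P=\sum_{S\in\mathcal S}c_S\prod_{i\in S}z_i,\qquad|S|\le m,\quad|c_S|\le1.$$

Then $\mathrm{dist}(P,\mathrm{span}_{N|\mathcal S|}H_d)\le\eta$.

*Proof:* Put $\rho:=2^{-m}e^{-3\Lambda/2}\eta$. By Lemma 1, there is $N$ such that, for each $1\le j\le m$, the indicator of $[0,1)^j$ is within $\rho$ in $\|\cdot\|_\omega$ of a combination of $N$ simplex indicators.

The empty product is itself a perceptron. For $S\neq\emptyset$, the function $\prod_{i\in S}z_i$ is a sum of at most $2^m$ functions $1_{[0,1)^S}(y)$, in which each $y_i$ equals $x_i/\alpha_i$ or $(1-x_i)/\beta_i$. Choices with a zero denominator are omitted. Under these substitutions, simplex indicators become elements of $H_d$. We thus approximate $\prod_{i\in S}z_i$ by at most $2^mN$ perceptrons, with an error $e_S$ depending only on the variables $x_S$.

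Let $T\subseteq S$. For each corner, change variables from $x$ to $y$ and enlarge the domain to $\mathbb R_+^S$. Apply the Cauchy–Schwarz inequality in the variables indexed by $S\setminus T$, using $\int_0^\infty(1+y)^{-2}dy=1$. As $\alpha_i,\beta_i\le t_i$, this gives

$$\Big\|\int|e_S|\,dx_{S\setminus T}\Big\|_{\mathcal L^2(dx_T)}\le2^m\rho\prod_{i\in T}t_i^{1/2}\prod_{i\in S\setminus T}t_i .$$

Taking $T=S\cap S'$, we get $\int|e_Se_{S'}|\le4^m\rho^2\prod_{i\in S\cup S'}t_i$. Consequently,

$$\Big\|\sum_Sc_Se_S\Big\|^2\le4^m\rho^2\prod_i(1+3t_i)\le4^m\rho^2e^{3\Lambda}=\eta^2.$$

Replacing $N$ by $2^mN$ completes the proof. ■

*Proposition 2:* Let $k\ge0$ be an integer and $0<\eta<1$.

(i) For each $\Lambda>0$ there is an integer $C=C(k,\Lambda,\eta)$ such that, for every $d$ and every box with $\sum_it_i\le\Lambda$,

$$\mathrm{dist}(Q_{\le k}\chi,\mathrm{span}_{Cd^k}H_d)\le\eta.$$

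(ii) There is an integer $C=C(k,\eta)$ such that, for every $d$ and every box,

$$\mathrm{dist}(\chi,\mathrm{span}_{Cd^k}H_d)\le\varepsilon_k+\eta.$$

*Proof:* (i) By (4), $Q_{\le k}\chi$ is a multilinear polynomial of degree at most $k$ in the $z_i$. It has at most $(2d)^k$ monomials. The coefficient of $\prod_{i\in T}z_i$ has absolute value at most

$$\sum_{S\supseteq T}\ \prod_{i\in S\setminus T}t_i\prod_{i\notin S}(1-t_i)=1.$$

Apply Lemma 2.

(ii) Put $\Lambda=2\ln(1/\eta)$. If $\sum_it_i>\Lambda$, then $\|\chi\|\le\eta$ and the zero network suffices. Otherwise, choose $\tau\in(0,1/2]$, depending only on $k$ and $\eta$, with $e^{2\tau\Lambda}\varepsilon_k\le\varepsilon_k+\eta/2$. The set $L:=\{i:t_i>\tau\}$ has at most $\Lambda/\tau$ elements. Put

$$\tilde\chi:=\prod_{i\notin L}(1-z_i),\qquad P:=(Q_{\le k}\tilde\chi)\prod_{i\in L}(1-z_i).$$

The polynomial $P$ has degree at most $k+\Lambda/\tau$ and at most $2^{\Lambda/\tau}(2d)^k$ monomials, with coefficients in $[-1,1]$. By Lemma 2, its distance from $\mathrm{span}_{Cd^k}H_d$ is at most $\eta/2$ for a suitable $C$.

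Let $\lambda:=\sum_{i\notin L}t_i/(1-t_i)$. Then $\lambda\le2\Lambda$ and $\sum_{i\notin L}t_i\ge(1-\tau)\lambda$. By (5),

$$\begin{aligned}\|\chi-P\|^2\le\|Q_{>k}\tilde\chi\|^2&=\prod_{i\notin L}(1-t_i)^2\sum_{\substack{S\cap L=\emptyset\\|S|>k}}\ \prod_{i\in S}\frac{t_i}{1-t_i}\\&\le e^{-2(1-\tau)\lambda}\sum_{j>k}\frac{\lambda^j}{j!}\le e^{4\tau\Lambda}\varepsilon_k^2.\end{aligned}$$

The statement follows by the triangle inequality. ■

## V. Model Complexity at Fixed Accuracy

We now combine the two preceding sections.

*Theorem 2:* Let $k\ge0$ be an integer.

(i) For each $\eta>0$ there is an integer $C=C(k,\eta)$ such that, for all $d$,

$$\delta(B_d,\mathrm{span}_{Cd^k}H_d)\le\varepsilon_k+\eta.$$

(ii) If $n_d\ll d^{k+1}$, then

$$\liminf_{d\to\infty}\delta(A_d,\mathrm{span}_{n_d}R_d)\ge\varepsilon_k.$$

Hence, if $A_d\subseteq\mathcal T_d\subseteq B_d$, the dictionaries $G_d$ are admissible, and $d^k\ll n_d\ll d^{k+1}$, then

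$$\lim_{d\to\infty}\delta(\mathcal T_d,\mathrm{span}_{n_d}G_d)=\varepsilon_k.$$

*Proof:* (i) We may assume $\eta<1$. Each element of $B_d$ has distance at most $\eta/2$ from the averages of $\lceil4/\eta^2\rceil$ signed box indicators. Approximate each indicator by Proposition 2(ii), with $\eta/2$ in place of $\eta$, and average the resulting networks.

(ii) Let $\lambda$ attain the maximum in (2), and put $f_d:=\chi_{\lambda/d}$. By (5), for each fixed $j$,

$$\|Q_jf_d\|^2=\binom dj\Big(\frac\lambda d\Big)^j\Big(1-\frac\lambda d\Big)^{2d-j}\longrightarrow e^{-2\lambda}\frac{\lambda^j}{j!}.$$

Choose $g_d\in\mathrm{span}_{n_d}R_d$ whose error is within $1/d$ of the infimum. These functions have bounded norms, because the zero network is available. Fix $J>k$ and put $h_d:=\sum_{j=k+1}^JQ_jf_d$. Then

$$\|f_d-g_d\|\ge\|h_d\|-\frac{\langle g_d,h_d\rangle}{\|h_d\|}. \tag{11}$$

By Proposition 1, the last term tends to zero. So the lower limit of the squared error is at least $e^{-2\lambda}\sum_{j=k+1}^J\lambda^j/j!$. Let $J\to\infty$.

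The final assertion follows from (i), (ii), and (3). ■

*Corollary 1:* Let $A_d\subseteq\mathcal T_d\subseteq B_d$, let $G_d$ be admissible, and let $\varepsilon_k<\varepsilon<\varepsilon_{k-1}$ for some $k\ge1$. There are positive constants $c_\varepsilon,C_\varepsilon$, depending only on $\varepsilon$, such that for all $d$

$$c_\varepsilon d^k\le n(\varepsilon;\mathcal T_d,G_d)\le C_\varepsilon d^k.$$

For $\varepsilon>1/2$, the model complexity is bounded independently of $d$.

*Proof:* The upper bounds follow from Theorem 2(i) and (3). If $n(\varepsilon;A_d,R_d)/d^k$ tended to zero along an infinite set of dimensions, Theorem 2(ii) along that set would give $\varepsilon\ge\varepsilon_{k-1}$. ■

**TABLE I**
Thresholds (2), rounded to three decimals

| $k$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $\varepsilon_k$ | 0.500 | 0.319 | 0.211 | 0.142 | 0.096 |
| model complexity just above $\varepsilon_k$ | $\Theta(1)$ | $\Theta(d)$ | $\Theta(d^2)$ | $\Theta(d^3)$ | $\Theta(d^4)$ |

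By (6), the exponent in Corollary 1 is $2\log_2(1/\varepsilon)-O(\ln\ln(1/\varepsilon))$ as $\varepsilon\to0$. The lower bound is attained at the indicator of a single subcube, whose volume stays bounded away from zero.

The same method applies to the maximum $M_d(x):=\max_ix_i$. Its variance on the cube is asymptotic to $d^{-2}$.

*Theorem 3:* Let $k\ge0$ be an integer, $G_d$ admissible, and $d^k\ll n_d\ll d^{k+1}$. Then

$$\lim_{d\to\infty}d^2\,\mathrm{dist}(M_d,\mathrm{span}_{n_d}G_d)^2=2^{-k}.$$

*Proof:* By (3), it suffices to treat $H_d$ and $R_d$. Both are invariant under reflection of the cube and contain the constant $1$. So, at the cost of one unit, we may replace $dM_d$ by

$$f_d(x):=d\min_ix_i=\int_0^d\chi_{\lambda/d}(x)\,d\lambda.$$

We have $\|\chi_{\lambda/d}\|\le e^{-\lambda/2}$. By (4),

$$\langle Q_j\chi_{\lambda/d},Q_j\chi_{\mu/d}\rangle=\binom dj\Big[\Big(1-\frac\lambda d\Big)\Big(1-\frac\mu d\Big)\Big]^{d-j}\Big(\frac{\min(\lambda,\mu)}d-\frac{\lambda\mu}{d^2}\Big)^j.$$

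Dominated convergence gives

$$\|Q_jf_d\|^2\longrightarrow\int_0^\infty\!\!\int_0^\infty e^{-\lambda-\mu}\frac{\min(\lambda,\mu)^j}{j!}\,d\lambda\,d\mu=2^{-j}.$$

As $\|f_d\|^2=2d^2/((d+1)(d+2))\to2$, it follows that $\|Q_{>k}f_d\|^2\to2^{-k}$.

For the lower bound, choose near-best approximants $g_d\in\mathrm{span}_{n_d}R_d$ as before. Proposition 1 and dominated convergence give $\langle g_d,Q_jf_d\rangle\to0$ for every $j>k$. By (11), the lower limit of the squared error is at least $\sum_{j>k}2^{-j}=2^{-k}$.

For the upper bound, fix $\eta\in(0,1)$ and choose $\Lambda$ with $2e^{-\Lambda/2}\le\eta$. For $d\ge\Lambda$, the function $Q_{\le k}f_d$ is within $\eta$ of $\int_0^\Lambda Q_{\le k}\chi_{\lambda/d}\,d\lambda$. This integral is $\Lambda$ times a mean of functions of norm at most $1$. By the Maurey–Jones–Barron theorem, it is within $\eta$ of a sum

$$\frac\Lambda N\sum_{l=1}^N\pm Q_{\le k}\chi_{\lambda_l/d},\qquad\lambda_l\in[0,\Lambda],$$

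where $N$ depends only on $\eta$ and $\Lambda$. By Proposition 2(i), this sum is within $\eta$ of a network with $O(d^k)$ perceptrons. So the upper limit of the error is at most $2^{-k/2}+3\eta$. Let $\eta\to0$. ■

Thus, in high dimension, each halving of the mean squared error for the maximum costs a factor of order $d$ in the number of units.

## VI. Joint Dependence on Dimension and Accuracy

The constants in Corollary 1 depend on $\varepsilon$. To decide tractability, we need estimates that are uniform in both parameters.

*Theorem 4:*

(i) Let $1\le k\le d$ be integers. If $\mathrm{dist}(\chi_{k/(3d)},\mathrm{span}_nR_d)<12^{-k}/2$, then

$$n\ge\frac1{16}\Big(\frac d{144k}\Big)^k.$$

(ii) There are absolute constants $c,C,\ell_*>0$ such that, for all $d\ge1$, all $\ell\ge\ell_*$, and $A_d\subseteq\mathcal T_d\subseteq B_d$,

$$c\,\ell\ln\Big(2+\frac d\ell\Big)\le\ln n(e^{-\ell};\mathcal T_d,H_d)\le C\,\ell\ln\Big(2+\frac d\ell\Big).$$

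*Proof:* (i) Put $p=k/(3d)\le1/3$. Let $b$ be piecewise linear with nodes $(1/2,0)$, $(1,1)$, $(2,-1)$, $(5/2,0)$, and zero outside $[1/2,5/2]$. Define $a,u$ by (10) with $\eta=1/2$. Then $u=1$ on the support of $a$, $\int a=0$, and

$$\|a\|^2=\frac{2p}3,\qquad\|a'\|^2=\frac8p,\qquad\|u'\|^2=\frac4p,\qquad\frac23\le\|u\|^2\le1.$$

Hence Theorem 1 applies with $j=k$. Since $\int_p^1a'=-1$ and $\int_p^1u=1-5p/4$,

$$\frac{|\langle\chi_p,\Phi\rangle|}{\|\Phi\|}\ge\binom dk^{1/2}\Big(\frac p8\Big)^{k/2}\Big(1-\frac{5p}4\Big)^d\ge24^{-k/2}e^{-5k/6}\ge12^{-k}.$$

Here we used $\binom dk\ge(d/k)^k$ and $1-s\ge e^{-2s}$ for $0\le s\le1/2$. If $\|\chi_p-g\|<12^{-k}/2$, then $\|g\|\le2$ and $|\langle g,\Phi\rangle|/\|\Phi\|\ge12^{-k}/2$. So (9) gives $n\ge\binom dk144^{-k}/16$, which proves (i).

(ii) Write $\varepsilon=e^{-\ell}$.

*Lower bound.* Put $k=\lceil\ell/4\rceil$. For large $\ell$, we have $\varepsilon<12^{-k}/2$. If $d\ge144^2k$, part (i) gives

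$$\ln n\ge\frac k2\ln\frac dk-\ln16,$$

which has the required order. If $d<144^2k$, then $\ln(2+d/\ell)$ is bounded. In this case consider $f(x)=x_1$, which belongs to $A_d$. On each line parallel to the first axis, an element of $\mathrm{span}_nH_d$ is almost everywhere a step function with at most $n+1$ pieces. Its squared error is therefore at least $1/(12(n+1)^2)$. Thus $\ln n\ge\ell-O(1)$.

*Upper bound.* Put

$$\Lambda:=2\ln\frac2\varepsilon,\qquad\theta:=\frac1{2\ln(e+d/\Lambda)}\le\frac12,\qquad\tau:=e^{-11\Lambda/\theta}.$$

A box with $\sum_it_i>\Lambda$ has $\|\chi\|\le\varepsilon/2$. Consider any other box, with Fourier coefficients $\hat\chi(m)=\prod_ic_i(m_i)$, $m\in\mathbb Z^d$. Here $|c_i(0)|\le1$, and $|c_i(r)|\le\min(t_i,1/|r|)$ for $r\ne0$. Hence

$$\sum_{r\ne0}|c_i(r)|^{2-\theta}\le2\int_0^\infty\min(t_i,1/s)^{2-\theta}ds\le6t_i^{1-\theta}.$$

By concavity, $\sum_it_i^{1-\theta}\le\Lambda(d/\Lambda)^\theta\le\sqrt e\,\Lambda$. Therefore

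$$\sum_m|\hat\chi(m)|^{2-\theta}\le e^{10\Lambda}.$$

Discard the terms with $|\hat\chi(m)|<\tau$. The squared error is at most $\tau^\theta e^{10\Lambda}=\varepsilon^2/4$. The remaining coefficients have absolute sum at most $\tau^{-1}e^{10\Lambda}\le\tau^{-2}$, and their frequencies satisfy $|m_i|\le1/\tau$. Their sum is real, so it can be written as $\sum|\hat\chi(m)|\cos(2\pi m\cdot x+\gamma_m)$.

On the cube, the argument $s$ of each cosine ranges over an interval $[s_0,s_1]$ of length at most $2\pi d/\tau$. The identity

$$\cos s=\cos s_0-\int_{s_0}^{s_1}1_{\{s\ge r\}}\sin r\,dr$$

places this cosine in $(1+2\pi d/\tau)\,\mathrm{cl\,conv}(H_d\cup-H_d)$. So every box indicator is within $\varepsilon/2$ of $V\,\mathrm{cl\,conv}(H_d\cup-H_d)$, where $V:=8d\tau^{-3}$. By convexity, the same holds for every element of $B_d$.

The Maurey–Jones–Barron theorem now gives $n(\varepsilon;B_d,H_d)\le\lceil4V^2/\varepsilon^2\rceil$. The logarithm of this number is $O(\ln d+\Lambda/\theta)$. As $\ln d\le\ln\ell+\ln(2+d/\ell)$, it is $O(\ell\ln(2+d/\ell))$. ■

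In particular, $\ln n(\varepsilon;B_d,H_d)=O\big((1+\ln d)(1+\ln\varepsilon^{-1})\big)$. This is quasi-polynomial tractability in the sense of [19]. By Corollary 1, no admissible dictionary has model complexity bounded by a polynomial in $d$ and $1/\varepsilon$. The next corollary identifies the best estimate of the factorized form (1).

*Corollary 2:*

(i) There are absolute constants $c,C>0$ such that, for all $d,n\ge1$,

$$\delta(B_d,\mathrm{span}_nH_d)\le C\,d\,e^{-c\sqrt{\ln n}}.$$

(ii) Suppose that $\delta(A_d,\mathrm{span}_nR_d)\le\xi(d)\kappa(n)$ for all $d,n$, where $\xi$ is positive and bounded by a polynomial. Then there is $C'$ such that $\kappa(n)\ge e^{-C'\sqrt{\ln n}}$ for all sufficiently large $n$.

*Proof:* (i) Let $C_1$ be the constant in the upper bound of Theorem 4(ii), where we may assume $\ell_*\ge1$. Put $\ell=\ln n/(C_1\ln(d+2))$. The deviation is at most $e^{-\ell}$ if $\ell\ge\ell_*$, and at most $1$ in any case. So it is at most $e^{\ell_*-\ell}$. Now use $\ell+\ln(d+2)\ge2\sqrt{(\ln n)/C_1}$.

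(ii) Take $k=\lceil\sqrt{\ln n}\rceil$ and $d=\lceil17\cdot144\,ke^k\rceil$. Then $(d/(144k))^k/16>n$. By Theorem 4(i), $\kappa(n)\ge12^{-k}/(2\xi(d))\ge e^{-O(k)}$. ■

**TABLE II**
Estimates for target sets $A_d\subseteq\mathcal T_d\subseteq B_d$ in $\mathcal L^2([0,1]^d)$

| dictionary | regime | estimate |
|---|---|---|
| any admissible | fixed $\varepsilon\in(\varepsilon_k,\varepsilon_{k-1})$ | $n=\Theta(d^k)$ |
| $H_d$ | all $d$, $\ell=\ln(1/\varepsilon)\ge\ell_*$ | $\ln n=\Theta(\ell\ln(2+d/\ell))$ |
| $H_d$ | form (1) with polynomial $\xi$ | best $\kappa(n)=e^{-\Theta(\sqrt{\ln n})}$ |

## VII. Remarks

The growth in Corollary 1 is specific to one hidden layer. A box indicator is computed by one Heaviside unit applied to at most $2d$ others. By the Maurey–Jones–Barron theorem, two hidden layers with $O(d/\varepsilon^2)$ units therefore approximate all of $B_d$ within $\varepsilon$. So polynomial tractability of this class begins at two hidden layers.

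For Barron's class, adjustable ridge units have an exponential advantage over linear approximation [2]. For $B_d$, they give no advantage in the leading term of the exponent of $d$. Indeed, (5) yields

$$\sum_j2^j\|Q_j\chi\|^2=\prod_i(1-t_i^2)\le1,$$

so $\|Q_{>k}\chi\|^2\le2^{-k-1}$ for every box. Boxes with large $\sum_it_i$ have small norm. For a box with $\sum_it_i\le\Lambda$, round each $\alpha_i,\beta_i$ down to the grid $\{0\}\cup\{\eta(1+\eta)^r/d:r\ge0\}$. This changes the volume by at most $\eta(\Lambda+2)$. For the rounded box, $Q_{\le k}\chi$ lies in the span of the products of at most $k$ indicators of grid intervals. Hence, for fixed $\varepsilon\in(0,1)$ and $k=\lceil2\log_2(1/\varepsilon)\rceil$, one linear space of dimension $O((d\ln2d)^k)$ approximates $B_d$ within $\varepsilon$. By Corollary 1 and (6), ridge networks improve this exponent by at most $O(\ln\ln(1/\varepsilon))$.

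All results here concern $\mathcal L^2$-errors with Lebesgue measure on the solid cube. They do not decide the question in [1, Sec. VII] about perceptron networks with Boolean inputs. We have not determined the model complexity exactly at the thresholds $\varepsilon_k$, or the limiting error when $n/d^k$ tends to a positive constant. It also remains open whether Gaussian radial-basis networks, to which Theorem 1 does not apply, follow the same staircase.
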